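# Terminal optimal control of flow matching models without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal optimal control steers a pre-trained flow onto a constraint set with the least control energy. The problem is nonconvex and has as many inputs as state variables. We show that it can be solved globally for every flow matching model with a Lipschitz velocity field. For any convex constraint of minimal energy $E$, a randomized form of backpropagation finds a $(1+\varepsilon)$-optimal control with $\mathrm{poly}(1/\varepsilon)\,e^{O(E/\varepsilon^6)}$ flow evaluations, whatever the dimension $d$ and the number of constraints. A corresponding bound holds for polynomial constraints and smoothed rewards. Exponential dependence on $E$ is necessary, and general Lipschitz drifts require $e^{\Omega(d)}$ queries already at energy one. For $o(d)$ randomly oriented constraints and energy $o(d)$, no search is needed. The value function is then asymptotically a Hopf–Lax formula with a scalar metric, and one pass of gradient guidance with an explicit scalar damping is asymptotically optimal. In this regime we also compute the exact asymptotic suboptimality factor of TOCFlow and of Gauss–Newton guidance.

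**Keywords:** Optimal control · Flow matching · Terminal constraints · Hamilton–Jacobi–Bellman equation · Oracle complexity

**MSC:** 49L12 · 68Q25 · 68T07

## 1 Introduction

Samples from a scientific generative model often have to obey a constraint that was unknown at training time, such as a discretized PDE, a safety corridor or a spectral law. Gao, Li and Li [1] treat this as a control problem. Given a flow matching velocity field $b$ [6] and a seed $z\in\mathbb R^d$, one chooses a control $a$ in

$$\dot X_t=b(X_t,t)+a_t,\qquad X_0=z,\qquad \mathcal E(a):=\frac12\int_0^1\lambda_t|a_t|^2\,dt. \tag{1}$$

The aim is to minimize $H(X_1)+\mathcal E(a)$ for a terminal cost $H$. In the hard limit, the aim is to minimize $\mathcal E(a)$ subject to $X_1\in\mathcal M$. The value $\mathcal J$ solves a first-order Hamilton–Jacobi–Bellman (HJB) equation on $\mathbb R^d$.

Since this equation appears intractable, [1] freezes the metric induced by the flow and obtains a Gauss–Newton (GN) feedback. It then replaces the GN matrix by a scalar damping factor, which gives TOCFlow. These schemes are compared with the optimum only for a one-dimensional Gaussian. This leaves two questions. Can the optimal control of a non-Gaussian, high-dimensional model be computed at all? Can a scalar damping factor come close to it? We answer both under the Lipschitz assumption of [1].

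**The complexity is governed by the energy and is independent of the dimension.** We run gradient descent on the control, evaluating each Jacobian after one short stochastic denoising step. With energy budget $E$, a run of $O(\varepsilon^{-2})$ iterations reaches the global optimum to relative accuracy $\varepsilon$ with probability at least $\frac14e^{-CE/\varepsilon^6}$ (Theorem 1). This holds for every seed and every budget. It covers all three classes of constraints studied in [1].

**The exponential rate is sharp, and it is special to flow matching.** For an explicit model with convex constraints, every algorithm needs $e^{cE}$ queries. For general Lipschitz drifts, every algorithm needs $e^{cd}$ queries, even for one linear inequality and $E=1$ (Theorem 2).

**For generic constraints the optimal feedback has a closed form.** Suppose the terminal cost depends on $r$ random linear measurements, with $r\le E\ll d$. We determine the value, the selected endpoint and an optimal feedback, all with vanishing relative error (Theorem 3). The feedback differs from TOCFlow in one scalar, which the same backward pass supplies. TOCFlow and GN are asymptotically equivalent here, and they miss the optimum by an explicit factor.

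One observation drives both positive results. The Jacobian of a flow matching field is, up to a small error, an average of Jacobians at a slightly later time. Moving the base point by $\delta$ changes the averaging law by $O(|\delta|^2)$ in relative entropy, in any dimension.

Our results concern the exact flow matching field. We count an ODE solve as one operation, and we have not optimized constants or exponents.

### 1.1 Related work

Existing guarantees for (1) are local, perturbative or limited to affine flows. Wang et al. [4] analyze convergence of an iterative solver to the Pontryagin conditions. Huang et al. [2] show that flow-map gradient guidance agrees with the optimal feedback to leading order for weak rewards, and they solve the isotropic Gaussian case. Khalafi et al. [3] prove global guarantees for a receding-horizon method when the flow is affine and the constraints are convex.

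Moitra, Risteski and Rohatgi [5] study the complexity of alignment under KL and Euclidean transport penalties. Their transport problem does not involve the nonlinear geometry of the flow. Other routes around the curse of dimensionality for HJB equations use state-independent Hamiltonians [7] or nondegenerate noise [8]. Neither is available in (1). To our knowledge, Theorems 1 and 3 are the first nonperturbative global optimality guarantees for a general class of non-Gaussian flow matching models.

Several of our tools are borrowed.

- The denoising step is a step of Eldan's stochastic localization [9], realized by an ODE as in GLASS flows [13].
- The Lipschitz estimate for this ODE follows [10, 11]. The third-moment bound from the Poincaré inequality appears in [9, 12].
- Reweighting Gaussian-smoothed gradients across a ball is used in convex optimization in [14].
- Bounding a supremum by the entropy inequality is the PAC-Bayesian method; see [15].
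- Local linearity was proved in [16] for networks with random weights. Our model is deterministic.
- The lower bounds use the hiding technique of oracle complexity [17].

### 1.2 Organization

Section 2 fixes the setting. Section 3 gives the dimension-free algorithm and the lower bounds. Section 4 treats generic constraints. Section 5 checks the assumptions in examples.

## 2 Background and preliminaries

### 2.1 Notations

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The vector $Z$ is standard Gaussian in $\mathbb R^d$. Controls are square integrable, with norm $\|a\|_\lambda^2=2\mathcal E(a)$. The solution of (1) is $X^a$, the uncontrolled solution is $\bar x$, and the uncontrolled flow map is $\Phi_{t\to s}$.

Constants $C,c>0$, including those in $O(\cdot)$, depend only on the constant $L$ below.

### 2.2 The reference flow and the control problem

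Let the data law $\mu$ have a finite second moment, and let $Y\sim\mu$ be independent of $Z$. The flow matching field is

$$b(x,t)=\mathbb E\,[\,Y-Z\mid (1-t)Z+tY=x\,].$$

**Assumption 1 (Lipschitz field and bounded weights).** For some $L\ge1$, we have $\|\nabla b(x,t)\|\le L$ on $\mathbb R^d\times(0,1)$. The schedule $\lambda$ is continuous with values in $[1/L,L]$.

We use three elementary facts. First, the difference $\delta=X^{a'}-X^a$ of two trajectories solves

$$\dot\delta_t=\bar B_t\delta_t+a'_t-a_t,\qquad \bar B_t=\int_0^1\nabla b(X^a_t+u\delta_t,t)\,du. \tag{2}$$

Second, Grönwall's inequality gives

$$\sup_t|\delta_t|\le C_0\|a'-a\|_\lambda,\qquad C_0:=\sqrt L\,e^L. \tag{3}$$

Third, an endpoint can be moved by any $e\in\mathbb R^d$. The control $a'_t=a_t+e+b(X^a_t,t)-b(X^a_t+te,t)$ has trajectory $X^a_t+te$, so

$$X^{a'}_1=X^a_1+e,\qquad \|a'-a\|_\lambda\le C|e|. \tag{4}$$

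### 2.3 Denoising posteriors and resampled Jacobians

For $v\in\mathbb R^d$ and $\theta>0$, let

$$\pi_{v,\theta}(dy)\propto e^{\langle v,y\rangle-\theta^2|y|^2/2}\mu(dy),$$

with mean $m(v,\theta)$ and covariance $\Sigma(v,\theta)=\nabla_vm(v,\theta)$. Associate with $(x,t)$ the parameters

$$\theta=\frac t{1-t},\qquad v=\theta(1+\theta)x,\qquad\text{so that}\quad 1+\theta=\frac1{1-t}.$$

By Bayes' rule, $b(x,t)=(1+\theta)(m(v,\theta)-x)$. Hence

$$\nabla b(x,t)=B(v,\theta):=\theta(1+\theta)^2\Sigma(v,\theta)-(1+\theta)I. \tag{5}$$

In particular $\nabla b$ is symmetric, and $\|B(v,\theta)\|\le L$ for all $v$ and $\theta$.

**Definition 1 (Resampled Jacobian).** Fix a step $\eta\in(0,1]$, and put $\theta'=\theta+\eta$ and $\omega=(\theta'^2-\theta^2)^{1/2}$. Let $Q_{x,t}$ be the law of

$$V=v+\omega^2Y+\omega Z,\qquad Y\sim\pi_{v,\theta}\text{ independent of }Z.$$

The resampled Jacobian at $(x,t)$ is $\hat B=B(V,\theta')$.

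Thus $\hat B$ is the Jacobian of $b$ at a random point and a slightly later time. Given $V$, the vector $Y$ has law $\pi_{V,\theta'}$.

One ODE solve with the pre-trained field samples $Q_{x,t}$. Let

$$\xi'(u)=m\big(v+u\xi(u),\sqrt{\theta^2+u^2}\big),\qquad \xi(0)=Z. \tag{6}$$

The field in (6) equals $\mathbb E[Y\mid uY+Z=\xi]$, and it is Lipschitz in $\xi$ by (5). Uniqueness for the continuity equation shows that $\xi(u)$ has the law of $uY+Z$. Therefore $v+\omega\xi(\omega)\sim Q_{x,t}$.

## 3 Global optimality at a dimension-free cost

We state the results first and prove them in the subsections that follow. The first result describes the resampled Jacobian.

**Proposition 1 (Resampling estimates).** *Under Assumption 1, the following hold for all $x,x'\in\mathbb R^d$, $t\in(0,1)$ and $\eta\in(0,1]$.*

1. *Bias: $\|\mathbb E\hat B-\nabla b(x,t)\|\le C\eta$.*
2. *Cost of a displacement: $\mathrm{KL}(Q_{x',t}\,\|\,Q_{x,t})\le C\eta^{-1}(1-t)^{-3}|x'-x|^2$.*
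3. *Fluctuation: if $V$ is generated from $Z$ by (6), then $\|\hat B-\mathbb E\hat B\|_F^2\le C\eta(1-t)^{-1}(|Z|^2+d)$.*

Fix a budget $E>0$ and define

$$\rho=\sqrt{2E},\qquad H^\star(E)=\inf\{H(X^a_1):\mathcal E(a)\le E\}.$$

**Assumption 2 (Terminal cost).** We have $H=\varphi\circ h$, where $\varphi:\mathbb R^r\to\mathbb R$ is convex and $1$-Lipschitz, and $h\in C^1(\mathbb R^d;\mathbb R^r)$. There are a constant $\Lambda>0$ and a matrix field $\hat D$ such that

$$Dh(x)=\mathbb E\hat D(x+Z),\qquad \mathbb E|\hat D(x+Z)^\top n|^2\le\Lambda^2|n|^2$$

for all $n\in\mathbb R^r$ and all $x$ with $|x-\bar x_1|\le C_0\rho$.

For $h$ of degree at most two, take $\hat D=Dh$. For any polynomial map, take $\hat D=e^{-\Delta/2}Dh$, which is a finite sum. For the Gaussian smoothing of any $\Lambda$-Lipschitz map $h_0$, take $\hat D=Dh_0$. The cost $H$ need not be convex.

**Algorithm 1 (Resampled backpropagation).**

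Given $\varepsilon\in(0,1)$ and a sufficiently large constant $C_1=C_1(L)$, set

$$N=\lceil C_1/\varepsilon\rceil,\qquad \eta=\frac1N,\qquad K=\lceil32C_0^2/\varepsilon^2\rceil,\qquad \gamma=\frac{\varepsilon\rho}{4C_0^2\Lambda}.$$

Let $I_k=((k-1)/N,k/N]$. Start from $a=0$ and repeat the following $K$ times.

1. Compute $X=X^a$, and record $a$ and $H(X_1)$.
2. Take $n\in\partial\varphi(h(X_1))$, draw $\tilde X\sim\mathcal N(X_1,I)$, and set $p_N=-\hat D(\tilde X)^\top n$.
3. For $k=N-1,\dots,1$, draw $t_k$ uniformly from $I_k$ and draw $V_k\sim Q_{X_{t_k},t_k}$. With $\hat B_k$ the resulting resampled Jacobian, set $p_k=(I+\hat B_k/N)\,p_{k+1}$.
4. Let $p(t)=p_k$ on $I_k$. Replace $a$ by the projection of $a+\gamma p/\lambda$ onto the ball $\{\|a\|_\lambda\le\rho\}$.

Return the recorded control with the smallest terminal cost.

An *operation* is an ODE solve, a vector-Jacobian product, or an evaluation of $h$, $\varphi$ or $\partial\varphi$.

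**Theorem 1 (Dimension-free global optimization).** *Under Assumptions 1 and 2, for every seed, Algorithm 1 uses $O(\varepsilon^{-3})$ operations and returns a control with $\mathcal E(a)\le E$. Moreover,*

$$\mathbb P\Big(H(X_1^a)\le H^\star(E)+\varepsilon\Lambda\sqrt{2E}\Big)\ \ge\ \tfrac14\exp(-CE/\varepsilon^6).$$

*Hence the best of $\lceil4e^{CE/\varepsilon^6}\log(1/\beta)\rceil$ independent runs meets this bound with probability at least $1-\beta$.*

By (3), controls within the budget change $H$ by $O(\Lambda\sqrt E)$, so $\varepsilon$ measures accuracy on the natural scale. Solving the budgeted problem also determines the penalized value. For the penalty $\frac12|h|^2$ of [1], taking $\varphi=|\cdot|$ gives $\mathcal J(z,0)=\inf_E\{E+\frac12H^\star(E)^2\}$.

For a set $\mathcal M$, write $E_{\mathcal M}=\inf\{\mathcal E(a):X^a_1\in\mathcal M\}$.

**Corollary 1 (Hard convex constraints).** *Let Assumption 1 hold, and let $\mathcal M$ be a nonempty closed convex set given by its Euclidean projection. Using $C\varepsilon^{-4}e^{CE_{\mathcal M}/\varepsilon^6}\log(2/\beta)$ operations, one can find a control with $X^a_1\in\mathcal M$ that satisfies $\mathcal E(a)\le(1+\varepsilon)E_{\mathcal M}$ with probability at least $1-\beta$.*

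The next theorem shows that neither the flow matching structure nor the exponential factor can be dropped.

**Theorem 2 (Lower bounds).** *Let $\lambda\equiv1$. The following hold for all adaptive randomized algorithms.*

1. *General drifts: Let $d\ge2$, $\kappa\ge1$ and $\ell=1+\sqrt{2\kappa}$. There is a random $8\ell$-Lipschitz field for which the half-space $\{\langle x,e_1\rangle\ge\ell\}$ is reachable from $0$ with energy $1$. An algorithm that inspects this field on $q$ balls of radius $1/4$ finds a feasible control of energy at most $\kappa$ with probability at most $(q+4\ell+1)e^{-3(d-1)/8}$.*
2. *Flow matching: There are universal constants $L,E_0,\varepsilon_0,c>0$ with the following property. For all $n\le d$ there are a data law satisfying Assumption 1, a seed, and a random closed convex set $\mathcal M$ with $E_{\mathcal M}\le E_0n$. An algorithm that knows the model and makes $q$ projections onto $\mathcal M$ finds a feasible control of energy at most $(1+\varepsilon_0)E_{\mathcal M}$ with probability at most $2(q+1)e^{-cn}$.*

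### 3.1 Resampling estimates

We derive a Poincaré inequality for the denoising posteriors and deduce the three estimates from it.

*Proof of Proposition 1.* By (5),

$$\vartheta\,\|\Sigma(\cdot,\vartheta)\|\le\frac1{1+\vartheta}+\frac L{(1+\vartheta)^2}\qquad\text{for all }\vartheta>0.$$

The field in (6) has Jacobian $u\Sigma(\cdot,\vartheta)$, where $\vartheta=\sqrt{\theta^2+u^2}$ and $u\,du=\vartheta\,d\vartheta$. Grönwall's inequality gives

$$\mathrm{Lip}\big(Z\mapsto\xi(u)\big)\le e^L\,\frac{1+\vartheta}{1+\theta}. \tag{7}$$

Put $\sigma_\theta=e^L/(1+\theta)$. The vector $\xi(u)/u$ has the law of $Y+Z/u$. Apply the Gaussian Poincaré inequality and let $u\to\infty$. Since $\pi_{v,\theta}$ has all moments, every polynomial $f$ satisfies

$$\mathrm{Var}_{\pi_{v,\theta}}f\le\sigma_\theta^2\,\mathbb E_{\pi_{v,\theta}}|\nabla f|^2 .$$

Taking $f$ linear gives $\|\Sigma\|\le\sigma_\theta^2$. Taking $f(y)=(y-m)^\top M(y-m)$ with $M$ symmetric gives $\mathrm{Var}f\le4\sigma_\theta^4\|M\|_F^2$. The derivative of $\mathrm{tr}(M\Sigma(v,\theta))$ in a unit direction $n$ equals $\mathrm{Cov}(\langle n,Y\rangle,f(Y))$. By Cauchy–Schwarz we obtain

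$$\|\Sigma(v,\theta)\|\le\sigma_\theta^2,\qquad \|\Sigma(v,\theta)-\Sigma(v',\theta)\|_F\le2\sigma_\theta^3|v-v'|. \tag{8}$$

We also note that $2\theta\eta\le\omega^2\le2\eta(1+\theta)$. By (7), the map $Z\mapsto V=v+\omega\xi(\omega)$ is $2e^L\omega$-Lipschitz.

*Bias.* The law of total covariance gives

$$\Sigma(v,\theta)=\mathbb E\,\Sigma(V,\theta')+\mathrm{Cov}\big(m(V,\theta')\big).$$

The map $Z\mapsto m(V,\theta')$ is $2e^L\omega\sigma_{\theta'}^2$-Lipschitz. So the last covariance has norm at most $C\eta(1+\theta)^{-3}$, and it contributes $O(\eta)$ to (5). Replacing $\theta$ by $\theta'$ in the two scalar coefficients of (5) contributes at most $3\eta(1+\theta')^2\sigma_{\theta'}^2+\eta=O(\eta)$.

*Cost of a displacement.* Put $\Delta=\theta(1+\theta)(x'-x)$. The log-partition function of $\pi_{v,\theta}$ has Hessian $\Sigma$, so $\mathrm{KL}(\pi_{v+\Delta,\theta}\|\pi_{v,\theta})\le\sigma_\theta^2|\Delta|^2/2$. The chain rule for the pair $(Y,V)$ and data processing give

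$$\mathrm{KL}(Q_{x',t}\|Q_{x,t})\le\frac{\sigma_\theta^2|\Delta|^2}2+\frac{|\Delta|^2}{2\omega^2}\le\frac{C(1+\theta)^3}{\eta}|x'-x|^2 .$$

*Fluctuation.* By (5) and (8), the map $V\mapsto\hat B$ is $2e^{3L}$-Lipschitz into the Frobenius norm. Comparing $Z$ with an independent copy gives $\|\hat B-\mathbb E\hat B\|_F\le C\omega(|Z|+\sqrt d)$. Squaring proves the claim. ∎

### 3.2 Global convergence by a change of measure

We construct an auxiliary law $\mathbb P^\star$ for the random draws, under which the iterates drift toward a global optimizer. We then show that $\mathbb P^\star$ has bounded relative entropy with respect to the true law $\mathbb P$.

*Proof of Theorem 1.* Fix a control $a^\star$ with $\|a^\star\|_\lambda\le\rho$ and $H(X_1^{a^\star})\le H^\star(E)+\varepsilon\Lambda\rho/2$. Call an iterate $a$ *bad* if $H(X_1^a)>H^\star(E)+\varepsilon\Lambda\rho$.

For the current iterate $a$, put $X=X^a$ and $\delta=X^{a^\star}-X$, and let $\bar B$ be the matrix in (2). By (3), $|\delta_t|\le2C_0\rho$.

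**Step 1: the auxiliary law.** Under $\mathbb P^\star$, each iteration draws the times $t_k$ as before, together with independent uniform variables $U_1,\dots,U_N\in[0,1]$. It then draws, independently,

$$\tilde X\sim\mathcal N(X_1+U_N\delta_1,I),\qquad V_k\sim Q_{X_{t_k}+U_k\delta_{t_k},\,t_k}.$$

The iterates are the same functions of the draws $(\tilde X,t_k,V_k)$ as under $\mathbb P$. In Steps 2 and 3, $\mathbb E^\star_a$ denotes expectation under $\mathbb P^\star$ given the past.

**Step 2: the mean direction points toward $a^\star$.** The segment from $X_1$ to $X_1^{a^\star}$ lies in the ball of Assumption 2. Hence

$$q_1:=\mathbb E^\star_a\,p_N=-\int_0^1Dh(X_1+u\delta_1)^\top n\,du,\qquad \mathbb E^\star_a|p_N|^2\le\Lambda^2.$$

Let $q_t$ solve $\dot q_t=-\bar B_tq_t$ backward from $q_1$. By (2), the symmetry of $\bar B_t$ and the convexity of $\varphi$,

$$\int_0^1\langle q_t,a_t^\star-a_t\rangle\,dt=\langle q_1,\delta_1\rangle=\big\langle n,h(X_1)-h(X_1^{a^\star})\big\rangle\ge H(X_1)-H(X_1^{a^\star}). \tag{9}$$

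Proposition 1(1) gives

$$\mathbb E_a^\star\big[I+\hat B_k/N\big]=I+\int_{I_k}\bar B_t\,dt+O(N^{-2}).$$

The backward propagator of $q$ across $I_k$ has the same expansion. Both matrices have norm at most $e^{L/N}$. The factors defining $p_k$ are conditionally independent, so their expectations multiply. Telescoping gives

$$|\mathbb E_a^\star\,p(t)-q_t|\le C\Lambda/N\qquad\text{for all }t.$$

If $a$ is bad, the right side of (9) exceeds $\varepsilon\Lambda\rho/2$. For $C_1$ large, it follows that

$$\mathbb E_a^\star\int_0^1\langle p(t),a^\star_t-a_t\rangle\,dt\ge\frac{\varepsilon\Lambda\rho}4.$$

Finally, $|p_k|\le e^L|p_N|$ gives $\mathbb E_a^\star\|p/\lambda\|_\lambda^2\le C_0^2\Lambda^2$.

**Step 3: success under $\mathbb P^\star$.** Projection onto the ball does not increase the distance to $a^\star$. So if $a$ is bad, the next iterate $a^+$ satisfies

$$\mathbb E_a^\star\|a^+-a^\star\|_\lambda^2\le\|a-a^\star\|_\lambda^2-\frac{\gamma\varepsilon\Lambda\rho}2+\gamma^2C_0^2\Lambda^2=\|a-a^\star\|_\lambda^2-\frac{\varepsilon^2\rho^2}{16C_0^2}.$$

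Let $T\le K$ be the length of the initial string of bad recorded iterates. Sum this inequality over that string. The initial squared distance is at most $\rho^2$, so $\mathbb E^\star T\le16C_0^2/\varepsilon^2\le K/2$. The success event $S=\{T<K\}$ therefore has $\mathbb P^\star(S)\ge1/2$.

**Step 4: return to $\mathbb P$.** On $I_k$ we have $1-t\ge(N-k)/N$. By convexity of relative entropy and Proposition 1(2), the conditional relative entropy of one iteration is at most

$$\frac{|\delta_1|^2}2+C\rho^2N\sum_{k=1}^{N-1}\Big(\frac N{N-k}\Big)^3\le C\rho^2N^4.$$

The chain rule gives $\mathrm{KL}(\mathbb P^\star\|\mathbb P)\le CK\rho^2N^4\le CE/\varepsilon^6$. Data processing for the indicator of $S$ gives

$$\mathrm{KL}(\mathbb P^\star\|\mathbb P)\ge\mathbb P^\star(S)\log\frac1{\mathbb P(S)}-\log2.$$

Hence $\mathbb P(S)\ge\frac14\exp(-2\,\mathrm{KL}(\mathbb P^\star\|\mathbb P))$. The operation count is $O(KN)=O(\varepsilon^{-3})$. ∎

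*Proof of Corollary 1.* Take $h(x)=x$, $\varphi=\mathrm{dist}(\cdot,\mathcal M)$ and $\Lambda=1$. Put $D=\mathrm{dist}(\bar x_1,\mathcal M)$; we may assume $D>0$. By (3) and (4), $cD\le\sqrt{2E_{\mathcal M}}\le CD$. So a geometric grid of $O(1/\varepsilon)$ radii, all comparable to $D$, contains some $\rho$ with

$$\sqrt{2E_{\mathcal M}}<\rho\le(1+\varepsilon)\sqrt{2E_{\mathcal M}}.$$

Apply Theorem 1 at every radius. Use (4) to move each resulting endpoint to its projection on $\mathcal M$, and return the cheapest control obtained. At the radius above we have $H^\star=0$. With probability at least $1-\beta$, the corresponding corrected control has norm at most $(1+C\varepsilon)\rho$. Rescaling $\varepsilon$ completes the proof. ∎

### 3.3 Lower bounds

In each construction a random vector $u$ is hidden from the algorithm. We fix the algorithm's random bits and run it against a default oracle that does not depend on $u$. The true run is identical unless one of these default queries detects $u$.

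*Proof of Theorem 2.* **General drifts.** Let $x_\perp$ be the projection of $x$ onto $e_1^\perp$. Let $u$ be a uniform unit vector in $e_1^\perp$, and set

$$b_u(x)=8\ell\,\big(\tfrac14-|x_\perp-u|\big)_+\,e_1.$$

The control $2u\,\mathbf 1_{[0,1/2]}$ has energy $1$ and is feasible.

A control of energy at most $\kappa$ has $\int|a|\le\sqrt{2\kappa}<\ell$. To be feasible it must therefore enter the tube where $b_u\neq0$. Its transverse path $\int_0^ta_\perp$ does not depend on $u$, and it is covered by at most $4\ell+1$ balls of radius $1/4$.

Take the zero field as the default. Success requires one of at most $q+4\ell+1$ fixed points $x$ to satisfy $|x_\perp-u|\le1/2$. This forces $\langle u,x_\perp/|x_\perp|\rangle\ge\sqrt3/2$. By the spherical cap bound, that event has probability at most $e^{-3(d-1)/8}$.

**Flow matching: a nonconvex scalar cost.** Let $\mu_0=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$, with $R$ a large constant. Let $f(y)$ be the minimal energy needed to steer the seed $-1$ to $y$. We claim that $f$ is not convex.

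Put $\beta_t=\sqrt{t^2+(1-t)^2}\in[2^{-1/2},1]$ and $\tau_t=t/\beta_t$. Then $t\le\tau_t$, $\tau_1=1$ and $\dot\tau_t=(1-t)/\beta_t^3$. Conditioning on the mixture component gives

$$b(x,t)=\frac{\dot\beta_t}{\beta_t}\,x+R\beta_t\dot\tau_t\tanh(R\tau_tx/\beta_t).$$

This field is Lipschitz with a constant depending only on $R$. In the variable $\zeta=X/\beta$, the dynamics are

$$\dot\zeta=R\dot\tau\tanh(R\tau\zeta)+a/\beta,\qquad \zeta_0=-1,\qquad \zeta_1=X_1.$$

The path $\zeta=\min(R\tau-1,0)$ uses a control with $|a|\le4R$ for a time at most $1/R$. Hence $f(0)\le8R$.

Now suppose $\mathcal E(a)\le R/64$. Then $|\int_0^ta/\beta|\le\sqrt{R\tau_t}/4$. We also have $\int_0^w\tanh(w'/2)\,dw'\ge(w-2)_+$. So, as long as $\zeta\le-1/2$,

$$\zeta_t\le-1-(R\tau_t-2)_++\tfrac14\sqrt{R\tau_t}.$$

The right side is always below $-1/2$, so the bound holds up to $t=1$. It gives $X_1<y_1:=\sqrt R-R$, and therefore $f(y_1)\ge R/64$.

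The uncontrolled endpoint $y_0$ lies in $[-R-1,y_1)$ and has $f(y_0)=0$. Convexity on $[y_0,0]$ would give

$$f(y_1)\le\frac{\sqrt R+1}{R+1}\,8R\le16\sqrt R,$$

which is false for $R>2^{20}$. By (4), $\sqrt f$ is Lipschitz. So $f$ is continuous and fails midpoint convexity. There are thus $\bar y$ and $w>0$ with

$$f(\bar y)>E_0:=\tfrac12\big(f(\bar y-w)+f(\bar y+w)\big)>0.$$

Here $E_0>0$ because, by (3), $f$ vanishes only at $y_0$.

**Flow matching: hiding a vertex.** Take $\mu=\mu_0^{\otimes d}$ and $z=(-1,\dots,-1)$. Only the first $n$ coordinates will be constrained. We measure them from $(\bar y,\dots,\bar y)$, so reaching $x\in\mathbb R^n$ costs $\sum_if(\bar y+x_i)$.

The costs of opposite vertices of $\{\pm w\}^n$ average to $E_0n$. So at least half of the vertices cost at most $E_0n$. Choose $u$ uniformly among these. Let $\mathcal B$ be the centered ball of radius $\alpha w\sqrt n$, and set

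$$\mathcal M=\mathrm{conv}(\mathcal B\cup\{u\})\times\mathbb R^{d-n}.$$

Since $\sqrt f$ is Lipschitz, for small $\alpha$ every point of $\mathcal B$ costs at least $n(\sqrt{f(\bar y)}-C\alpha w)^2$. This exceeds $(1+\varepsilon_0)E_0n$ when the constants $\alpha$ and $\varepsilon_0$ are small enough. A successful control must therefore end outside $\mathcal B$.

If $\langle x,u\rangle\le\alpha|x||u|$, then $x$ has the same projection onto $\mathrm{conv}(\mathcal B\cup\{u\})$ as onto $\mathcal B$. In particular, every point of the convex hull outside $\mathcal B$ violates this inequality.

Take projection onto $\mathcal B\times\mathbb R^{d-n}$ as the default. Success requires one of the $q$ queries, or the output endpoint, to violate the inequality. By Hoeffding's inequality, each fixed point does so with probability at most $2e^{-\alpha^2n/2}$. ∎

## 4 Closed-form optimal feedback for generic constraints

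The sets in Theorem 2 are aligned with the nonlinearity of the model. We now show that constraints in general position are much easier.

Let $\Psi_{t\to s}=D\Phi_{t\to s}(\bar x_t)$, and let $G_t=\Psi_{t\to1}\Psi_{t\to1}^\top$ be the terminal metric of [1] along the uncontrolled path. Define

$$\bar g_t=\frac{\mathrm{tr}\,G_t}d,\qquad s_t=\int_t^1\frac{du}{\lambda_u},\qquad w_t=\int_t^1\frac{\bar g_u}{\lambda_u}\,du,\qquad W=\int_0^1\frac{G_t}{\lambda_t}\,dt.$$

The matrix $W$ is the controllability Gramian. Note that $e^{-2L}\le\bar g_t\le e^{2L}$.

Let $A\in\mathbb R^{r\times d}$, and consider the terminal cost $|Ax-y|^2/(2\nu)$. The case $\nu=0$ means the hard constraint $Ax=y$. At a state $(x,t)$, put

$$e=A\Phi_{t\to1}(x)-y,\qquad D_s=D\Phi_{s\to1}(\Phi_{t\to s}(x)),\qquad p_s=D_s^\top A^\top e\quad(s\ge t).$$

Thus $p_t$ is the usual guidance gradient. The two damped feedback laws of [1] are

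$$a^{\rm GN}=-\frac1{\lambda_t}D_t^\top A^\top\big(\nu I+s_tAD_tD_t^\top A^\top\big)^{-1}e,\qquad a^{\rm TOC}=-\frac1{\lambda_t}\,\frac{|e|^2}{\nu|e|^2+s_t|p_t|^2}\,p_t.$$

We add the *Gramian-damped* feedback

$$a^{\rm Gram}=-\frac1{\lambda_t}\,\frac{|e|^2}{\nu|e|^2+\int_t^1\lambda_s^{-1}|p_s|^2\,ds}\,p_t. \tag{10}$$

All three vanish when $e=0$. The backward pass that computes $p_t$ visits every $p_s$, so (10) needs no additional model evaluation.

**Theorem 3 (Solution for generic constraints).** *Let Assumption 1 hold and fix any seed. Let $1\le r\le E\le cd$ and $\varepsilon=(E/d)^{1/5}$. Draw $A$ uniformly among $r\times d$ matrices with orthonormal rows, and put $y_0=A\bar x_1$. With probability at least $1-e^{-\sqrt d}$, the following hold simultaneously for all $y$ with $|y-y_0|^2\le2w_0E$.*

1. *Value: The minimal energy $E(y)$ needed to achieve $AX_1=y$ is*
$$E(y)=(1+O(\varepsilon))\,\frac{|y-y_0|^2}{2w_0}.$$
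*Moreover, for every $\psi:\mathbb R^r\to[0,\infty]$, the terminal cost $\psi(Ax)$ has value*
$$\mathcal J(z,0)=(1+O(\varepsilon))\inf_{y'}\Big\{\psi(y')+\frac{|y'-y_0|^2}{2w_0}\Big\},$$
*provided the infimum is less than $E$.*

2. *Optimal feedback: For every $\nu\ge0$, the total cost of (10) is at most $1+C\varepsilon$ times the global optimum. For $\nu=0$ the constraint is met exactly.*

3. *Frozen-metric schemes: For $\nu=0$, GN and TOCFlow both meet the constraint with energy $(1+O(\varepsilon))\,\Gamma E(y)$, where*
$$\Gamma=\frac1{s_0^2}\Big(\int_0^1\frac{\bar g_t}{\lambda_t}\,dt\Big)\Big(\int_0^1\frac{dt}{\lambda_t\bar g_t}\Big)\in[1,e^{4L}].$$

4. *Selection principle: For $\nu=0$, every optimal control, and also the feedback (10), ends at*
$$X_1=\bar x_1+w_0^{-1}WA^\top(y-y_0)+O\big(\sqrt\varepsilon\,|y-y_0|\big).$$

**Remark 1 (Range of validity).** Suppose $y=Ax'$ for a signal $x'$ that is independent of $A$ and satisfies $|x'-\bar x_1|^2=O(d)$. Then $|y-y_0|^2$ has mean $O(r)$. Theorem 3 therefore covers any $r=o(d)$ such measurements. The function $\psi$ may be nonconvex and may depend on $A$.

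The control displaces the state by about $\sqrt E$, while $\nabla b$ can change by order one over a unit distance. A Taylor expansion is therefore of no use. Its replacement is the following estimate, in which the supremum is inside the expectation.

**Proposition 2 (Uniform linearization in a random direction).** *Under Assumption 1, for all $x$, $t\in(0,1)$, $R>0$ and matrices $T$ with $\|T\|\le1$,*

$$\mathbb E\sup_{|\delta|\le R}\big|\big(\nabla b(x+\delta,t)-\nabla b(x,t)\big)TZ\big|^2\le C\min\Big\{d,\ \frac{R\sqrt d}{(1-t)^2}\Big\}.$$

**Remark 2 (The flow matching structure is again needed).** Let $\{u_j\}$ be a maximal set of unit vectors with pairwise inner products at most $1/2$, and put

$$b(x)=L\sum_j\big(\langle x,u_j\rangle-0.9|x|-1\big)_+u_j.$$

The summands have disjoint supports, so $b$ is $2L$-Lipschitz. It vanishes near $z=0$, so for $\lambda\equiv1$ the predicted energy is $y^2/2$. For $r=1$, however, every $A$ has $Au_j\ge1/2$ for some $j$. Along that ray, the distance beyond $10$ grows at exponential rate $L/10$. For large $L$ and $y$, the true energy is an arbitrarily small fraction of the prediction.

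### 4.1 Uniform linearization

The entropy inequality replaces the supremum over $\delta$ by a single exponential moment.

*Proof of Proposition 2.* The bound $Cd$ is immediate. For the other bound, put $\eta=R/((1-t)\sqrt d)$. We may assume $\eta\le1-t$, since otherwise the first bound is the smaller one.

Let $S(V)=B(V,\theta')-\mathbb E_{Q_{x,t}}\hat B$, so that $\|S\|\le2L$. By Proposition 1(1),

$$\nabla b(x+\delta,t)-\nabla b(x,t)=\mathbb E_{Q_{x+\delta,t}}S+O(\eta).$$

Recall the entropy inequality $\mathbb E_{Q'}F\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^F$. Combine it with Jensen's inequality and Proposition 1(2). For every vector $\xi$ and every $\kappa>0$, this gives

$$\sup_{|\delta|\le R}\big|(\nabla b(x+\delta,t)-\nabla b(x,t))\xi\big|^2\le C\eta^2|\xi|^2+\frac2\kappa\Big(\frac{CR^2}{\eta(1-t)^3}+\log\mathbb E_{Q_{x,t}}e^{\kappa|S\xi|^2}\Big). \tag{11}$$

Now let $\xi\sim\mathcal N(0,TT^\top)$ be independent of $V$. For $\kappa\le1/(16L^2)$,

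$$\mathbb E_\xi e^{\kappa|S\xi|^2}=\det(I-2\kappa T^\top S^2T)^{-1/2}\le e^{2\kappa\|S\|_F^2}.$$

Choose $\kappa$ small, depending only on $L$. Jensen's inequality, Proposition 1(3) and $\eta/(1-t)\le1$ give

$$\mathbb E_\xi\log\mathbb E_{Q_{x,t}}e^{\kappa|S\xi|^2}\le\log\mathbb E_{Q_{x,t}}e^{2\kappa\|S\|_F^2}\le\frac{C\eta d}{1-t}.$$

With our choice of $\eta$, each term on the right of (11) has expectation at most $CR\sqrt d/(1-t)^2$. ∎

### 4.2 Value, feedback and selection principle

We first find one event on which the linearization is accurate for every control of moderate energy. The rest of the argument is deterministic.

*Proof of Theorem 3.* Put $E'=3e^{4L}E$ and $R=C_0\sqrt{2E'}$. By (3), every control of energy at most $E'$ stays in the tube $|X_t-\bar x_t|\le R$.

**Step 1: the good event.** Define

$$\Delta_t(\delta)=\nabla b(\bar x_t+\delta,t)-\nabla b(\bar x_t,t),\qquad U_t=\int_0^t\lambda_s^{-1}\Psi_{s\to t}\Psi_{s\to1}^\top\,ds,$$

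and the seminorm

$$\mathsf N(\xi)=\int_0^1\Big(\sup_{|\delta|\le R}|\Delta_t(\delta)\Psi_{t\to1}^\top\xi|+\sup_{|\delta|\le R}|\Delta_t(\delta)U_t\xi|\Big)dt.$$

This seminorm does not depend on $A$, and $\mathsf N(\xi)\le C|\xi|$. Proposition 2 and the inequality $\min(1,u)\le u^{4/5}$ give

$$\mathbb E\,\mathsf N(Z)\le C\sqrt d\int_0^1\min\Big\{1,\frac{(R^2/d)^{1/4}}{1-t}\Big\}dt\le C\varepsilon\sqrt d.$$

On the unit sphere, $\mathsf N$ therefore has mean $O(\varepsilon)$, while $\langle\xi,G_t\xi\rangle$ has mean $\bar g_t$. Both functions are $C$-Lipschitz there.

Lévy's inequality states that a $1$-Lipschitz function on the sphere deviates from its mean by more than $u$ with probability at most $2e^{-cdu^2}$ [18]. Apply it with $u=C\varepsilon$ to the uniformly distributed vectors $A^\top n$. Let $n$ range over a $1/4$-net of the unit sphere of $\mathbb R^r$, of size at most $9^r$, and let $t$ range over a grid of spacing $\varepsilon$.

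We have $d\varepsilon^2\ge\max\{r,\sqrt d,\log(1/\varepsilon)\}$, and $t\mapsto G_t$ is $C$-Lipschitz. A union bound and the usual net argument show that, with probability at least $1-e^{-\sqrt d}$,

$$\mathsf N(A^\top n)\le C\varepsilon|n|\quad\text{for all }n,\qquad \|AG_tA^\top-\bar g_tI\|\le C\varepsilon\quad\text{for all }t. \tag{12}$$

We work on this event from now on.

**Step 2: all propagators in the tube.** For each $t$, let $\tilde B_t$ be any average of $\nabla b(\cdot,t)$ over points of the tube, measurable in $t$. Let $\tilde\Psi$ be its propagator. Duhamel's formula gives

$$\tilde\Psi_{t\to1}-\Psi_{t\to1}=\int_t^1\Psi_{s\to1}\big(\tilde B_s-\nabla b(\bar x_s,s)\big)\tilde\Psi_{t\to s}\,ds.$$

Transpose this identity and apply it to $A^\top n$. By symmetry of the Jacobians, the result has norm at most $e^L\mathsf N(A^\top n)$. Together with (12), this yields

$$\|A\tilde\Psi_{t\to1}-A\Psi_{t\to1}\|\le C\varepsilon,\qquad A\tilde\Psi_{t\to1}\tilde\Psi_{t\to1}^\top A^\top=\bar g_t\,(I+O(\varepsilon)). \tag{13}$$

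The path $\tilde B$ is allowed to depend on $A$.

**Step 3: lower bound on the energy.** Let $\mathcal E(a)\le E'$. By (2), $X_1^a-\bar x_1=\int_0^1\tilde\Psi_{t\to1}a_t\,dt$ for a propagator as in Step 2. Cauchy–Schwarz and (13) give

$$|AX_1^a-y_0|^2\le(1+C\varepsilon)\,2w_0\,\mathcal E(a). \tag{14}$$

**Step 4: the Gramian-damped feedback.** The case $y=y_0$ is trivial, so assume $y\ne y_0$. The feedback is continuous where $e\ne0$ and $t<1$. Closed-loop solutions therefore exist locally, and we consider any one of them.

As long as the energy spent is at most $E'$, the lookahead path is the trajectory of a truncated control, and so it lies in the tube. Then (13) gives

$$|p_s|^2=(1+O(\varepsilon))\,\bar g_s|e|^2\qquad\text{for all }s\ge t.$$

Along the controlled trajectory, $\dot e=AD_ta_t$, and hence $\frac d{dt}|e|^2=2\langle p_t,a_t\rangle$.

Put $\varrho_t=(\nu+w_t)/(\nu+w_0)$ and $J_0=|y-y_0|^2/(2(\nu+w_0))$. The feedback (10) gives

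$$\frac d{dt}\log|e_t|=(1+O(\varepsilon))\frac d{dt}\log\varrho_t.$$

So $e_t$ does not vanish before time $1$, and $|e_t|^2\le|e_0|^2\varrho_t^{2-\alpha}$ with $\alpha=C\varepsilon<1/2$. Consequently,

$$\frac{\lambda_t}2|a_t|^2\le(1+C\varepsilon)\,J_0\,\varrho_t^{-\alpha}(-\dot\varrho_t).$$

The energy spent up to time $t$ is thus at most $(1+C\varepsilon)J_0(1-\varrho_t^{1-\alpha})$, which is less than $E'$. By continuation, the solution and these estimates extend to $t=1$.

If $\nu>0$, the terminal cost is at most $J_0\varrho_1^{1-\alpha}$. If $\nu=0$, then $e_1=0$. In both cases the total cost is at most $(1+C\varepsilon)J_0$.

The case $\nu=0$, together with (14), proves the formula for $E(y)$. For a general $\psi$, steering to a near-minimizer $y'$ gives the upper bound on $\mathcal J$. Controls of energy above $E'$ then cannot be competitive, so (14) gives the lower bound. This proves part 1. For the quadratic cost the infimum in part 1 equals $J_0$, which proves part 2.

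**Step 5: the frozen-metric schemes.** For $\nu=0$, both schemes satisfy $\langle p_t,a_t\rangle=-|e_t|^2/(\lambda_ts_t)$. Hence $|e_t|=|e_0|s_t/s_0$. While the energy spent is at most $E'$, (13) gives, for both schemes,

$$\frac{\lambda_t}2|a_t|^2=(1+O(\varepsilon))\,\frac{|e_0|^2}{2s_0^2\lambda_t\bar g_t}.$$

The integral over $[0,1]$ is $(1+O(\varepsilon))\Gamma|e_0|^2/(2w_0)$. We have $\Gamma\ge1$ by Cauchy–Schwarz, and $\Gamma\le e^{4L}$ by the bounds on $\bar g_t$. So the energy stays below $E'$, and continuation proves part 3.

**Step 6: the endpoint.** Put $n=y-y_0$ and $\hat a_t=\Psi_{t\to1}^\top A^\top n/(\lambda_tw_0)$. Let $a$ be an optimal control or the control generated by (10). By part 1, (12) and (13), each of

$$\|a\|_\lambda^2,\qquad\|\hat a\|_\lambda^2,\qquad \int_0^1\lambda_t\langle a_t,\hat a_t\rangle\,dt=\frac1{w_0}\Big\langle n,A\int_0^1\Psi_{t\to1}a_t\,dt\Big\rangle$$

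equals $(1+O(\varepsilon))|n|^2/w_0$. Hence $\|a-\hat a\|_\lambda\le C\sqrt\varepsilon\,|n|$. By (3), it suffices to locate $X_1^{\hat a}$.

The path $\hat\delta_t=U_tA^\top n/w_0$ solves $\dot{\hat\delta}=\nabla b(\bar x_t,t)\hat\delta+\hat a$. The path $\delta=X^{\hat a}-\bar x$ solves $\dot\delta=\tilde B\delta+\hat a$, with $\tilde B$ as in Step 2. Subtracting and applying Grönwall's inequality gives

$$|\delta_1-\hat\delta_1|\le e^L\,\mathsf N(A^\top n)/w_0\le C\varepsilon|n|.$$

Since $U_1=W$, part 4 follows. ∎

## 5 Representative applications

We check the assumptions for a class of data laws and for the three types of constraints in [1].

**Multimodal data.** Let $\mu=\mu'*\mathcal N(0,\sigma^2I)$, where $\mu'$ is supported in a ball of radius $R$, or is a product of any number of such laws. Conditioning on the unsmoothed variable gives

$$\Sigma(v,\theta)=\frac{\sigma^2}{1+\sigma^2\theta^2}\,I+\frac{\Sigma'}{(1+\sigma^2\theta^2)^2},\qquad 0\preceq\Sigma'\preceq R^2I.$$

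By (5), the field is Lipschitz with a constant depending only on $R$ and $\sigma$. This class contains laws with exponentially many modes.

**Darcy flow.** After multiplication by the squared mesh size, each residual $h_j$ is a quadratic polynomial with bounded coefficients. It involves boundedly many variables, and each variable enters boundedly many residuals. Therefore

$$\mathbb E|Dh(x+Z)^\top n|^2=|Dh(x)^\top n|^2+\Big\|\sum_jn_j\nabla^2h_j\Big\|_F^2\le C'(1+\|x\|_\infty^2)|n|^2,$$

where $C'$ depends only on the stencil. Theorem 1 applies with $\varphi=|\cdot|$ and with $\Lambda$ of order $1+\|\bar x_1\|_\infty+\sqrt E$. The number of grid points does not enter, although the feasible set is nonconvex and has codimension proportional to $d$.

**Trajectory planning.** Safety corridors define a box. Corollary 1 gives exact feasibility and $(1+\varepsilon)$-optimal energy, with an operation count independent of the number of inequalities.

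**Turbulence spectra.** Let $P_k$ be the orthogonal projections onto disjoint Fourier shells of the velocity field, and put $h_k(x)=|P_kx|^2$. A power law with free amplitude requires $h(x)$ to lie on a ray. Theorem 1 applies with $\varphi$ the distance to that ray and

$$\Lambda^2=4\max_k\Big((|P_k\bar x_1|+C_0\rho)^2+\mathrm{rank}\,P_k\Big).$$

**The price of freezing the metric.** For $\mu=\mathcal N(0,\sigma^2I)$ and constant $\lambda$, we have $\bar g_t=\sigma^2/((1-t)^2+t^2\sigma^2)$. The factor in Theorem 3 is

$$\Gamma=\frac\pi6\Big(\sigma+\frac1\sigma\Big).$$

TOCFlow and GN thus spend about $5\%$ more than the optimal energy at $\sigma=1$, and arbitrarily more as $\sigma\to0$ or $\sigma\to\infty$. The damping (10) removes this loss. By Theorem 3, it does so asymptotically for every flow matching model satisfying Assumption 1, under generic constraints.
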